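\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\fh}{\hat f}
\newcommand{\kb}{\bar k}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\rk}{\rho_{\mathrm{KRR}}}

\title{Changing the Kernel During Training Can Beat Every Constant\\
Gaussian Mixture Kernel: Sharp Limits on the Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much kernel gradient flow can gain, out of sample, from changing its kernel during training. The data are $n$ iid observations with standard Gaussian noise and a target of $L^2$ norm at most one. Suppose that a schedule of $J$ kernels, bounded by one and fixed in advance, reaches expected test error $\rho$ in time $T\le1$. We show that ridge regression with the time-integrated kernel then reaches error $O(\min\{\rho+\sqrt T,\,(J^2\rho)^{1/3}+JT\})$, for every input distribution. This bound has four regimes. For fixed $J\ge2$, $\rho=n^{-a}$ and $T=n^{-b}$ with $a,b\in[0,1)$, all four are sharp up to a logarithm. The matching examples decrease a Gaussian bandwidth at most once, and their lower bounds hold for every constant mixture of Gaussian kernels, with ridge regularization or early stopping. They depend on $n$, and the one for the square-root and cube-root regimes is one-dimensional. With polynomially long training, we also construct an $n$-dependent distribution on $\R^4$ on which a decreasing bandwidth overfits benignly, with error $O(1/n)$, while every such constant kernel has expected error bounded away from zero.
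\end{abstract}

\section{Introduction}
When kernel regression is solved iteratively, the kernel can be replaced from one iteration to the next. \citet{allerbo2023changing} proposed to use this freedom to shrink the bandwidth during training. The resulting method, kernel gradient descent with decreasing bandwidth (KGD-D), was found empirically to overfit benignly and to outperform kernel ridge regression (KRR) with a tuned constant bandwidth.

That work leaves open how large the advantage can be. Its generalization bound contains an additive constant that is at least the mean absolute noise, so it cannot compare rates. It is not even clear that the \emph{change} of kernel matters. A constant kernel that mixes two bandwidths can also overfit benignly \citep{haas2023mind}, and one might expect any schedule to be matched by a constant mixture of the kernels that it visits.

In this paper, we show that this expectation is wrong, and we find the exact exponents by which it can fail. They depend on the training time $T$, measured as in \citet{allerbo2023changing}, so that fitting one isolated label takes time of order one. Table~\ref{tab:regimes} gives the answer for $T\le1$.

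\begin{table}[h]
\centering
\caption{The largest possible error of the best constant Gaussian mixture kernel, given that a fixed schedule with a bounded number of Gaussian bandwidths has error $\rho$ at time $T$. Constants and logarithms are omitted; see Corollary~\ref{cor:regimes}.}
\label{tab:regimes}
\begin{tabular}{@{}lcccc@{}}
\toprule
Training time & $T\le\rho^2$ & $\rho^2\le T\le\rho^{2/3}$ & $\rho^{2/3}\le T\le\rho^{1/3}$ & $\rho^{1/3}\le T\le1$\\
\midrule
Best constant kernel & $\rho$ & $\sqrt T$ & $\rho^{1/3}$ & $T$\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three \textbf{contributions}:
\begin{itemize}
\item We prove a \emph{distribution-free lower bound} on the test error of gradient flow with a changing kernel, for $T\le1$, in terms of the error of KRR with one explicit constant kernel. The square-root part holds for all schedules, including data-driven ones. The cube-root part holds for schedules fixed in advance.
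\item We construct \emph{matching examples}, in which a Gaussian bandwidth is decreased once. For $T=1$, in high dimension, the schedule has error $O(1/n)$ and every constant Gaussian mixture has error of order at least one.
\item With polynomially long training, we obtain the same \emph{separation by a factor $n$ in dimension four}, with a bounded Lipschitz target and a schedule that overfits benignly.
\end{itemize}
Appendix~\ref{sec:proofs} contains the proofs.

\section{Related Work}
\textbf{Gradient flow and ridge regression}: For a fixed kernel, \citet{ali2019continuous} bound several risks of gradient flow by $1.69$ times those of ridge regression. \citet{wu2025risk} obtain a constant-factor comparison out of sample, for features with independent sub-Gaussian coordinates and under a symmetry condition. They also show that ridge regression can be polynomially worse. In these results both methods use the same kernel. Our comparison concerns a sequence of kernels that need not commute, and assumes nothing about the input distribution. Our examples defeat early stopping as well as ridge regression, even when the competitor chooses its own kernel.

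\textbf{Benign overfitting}: In fixed dimension, interpolation with several standard kernels is inconsistent for every bandwidth \citep{rakhlin2019consistency,buchholz2022kernel,beaglehole2023inconsistency}. Those lower bounds disappear if one adds a ridge or a narrow second kernel \citep{haas2023mind}. Ours allow both remedies, at the price of distributions that depend on $n$. Two known effects enter our constructions. High-dimensional inputs act as an implicit ridge \citep{liang2020just,bartlett2021deep}, which \citet{wu2025risk} use to separate stochastic from full-batch gradient descent. Very wide Gaussian kernels act as polynomial kernels \citep{driscoll2002interpolation}.

\textbf{Time-integrated kernels and stability}: \citet{domingos2020every} represents a model trained by gradient flow through the time integral of its tangent kernel, and \citet{chen2025generalization} use a related kernel to bound the generalization gap. We instead bound the error of the flow from \emph{below}, by that of KRR with the integrated kernel. We use leave-one-out arguments in the style of \citet{bousquet2002stability}, \citet{zhang2003leave} and \citet{mourtada2022elementary}. The bias term in Lemma~\ref{lem:krr} comes from this literature. The main new step is Lemma~\ref{lem:var}, a lower bound on the out-of-sample variance of a flow whose kernel changes.

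\section{Changing Versus Constant Kernels}

\subsection{Notation and Assumptions}
The inputs $x_1,\dots,x_n$, collectively $X$, are iid from a distribution $P$ on $\R^d$. The labels are $y_i=f(x_i)+\varepsilon_i$, with independent $\varepsilon_i\sim\mathcal N(0,1)$ and $\|f\|_P\le1$, where $\|\cdot\|_P$ is the norm of $L^2(P)$. We do not center the labels. The test error is $\Err(\fh):=\|\fh-f\|_P^2$.

Kernel gradient flow (KGF) with positive semi-definite kernels $k_t$ starts from zero and follows
\begin{equation}\label{eq:flow}
\partial_t\fh(x,t)=\sum_{i=1}^nk_t(x,x_i)\,r_i(t),\qquad r_i(t):=y_i-\fh(x_i,t).
\end{equation}
A \emph{schedule} is a path $(k_t)_{0\le t\le T}$ with $k_t(x,x)\le1$. It has $J$ \emph{stages} if it uses kernels $k_1,\dots,k_J$ in turn, for times $\tau_1,\dots,\tau_J\ge0$. For the kernel matrix $K$, KRR predicts $k(x,X)(K+\lambda I)^{-1}y$. The Gaussian kernel of bandwidth $\sigma$ is $e^{-\beta\|x-x'\|^2}$ with $\beta=1/(2\sigma^2)$. Bandwidth zero gives the kernel $1\{x=x'\}$.

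Our constant kernels are the Gaussian mixtures
\[
k_\mu(x,x')=\int_{[0,\infty]}e^{-\beta\|x-x'\|^2}\mu(d\beta),\qquad\mu\text{ a finite measure}.
\]
By \citet{schoenberg1938metric}, these include every continuous radial kernel that is positive semi-definite in all dimensions. In particular, they include the Gaussian, Mat\'ern and Cauchy kernels at all bandwidths, and all nonnegative combinations of them. Let $\Cl$ be the set of all KRR and KGF estimators with a constant kernel $k_\mu$ and any $\lambda$ or stopping time, including the ridgeless limit.

We write $\|g\|_k$ for the norm in the reproducing kernel Hilbert space (RKHS) of $k$, and $\|v\|_K^2:=v^\top Kv$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\subsection{A Limit on the Gain from Changing the Kernel}
Define the \emph{integrated kernel} $\kb:=\E\int_0^Tk_t\,dt$. For a schedule fixed in advance, this is $\sum_j\tau_jk_j$. In the next theorem, the kernels are assumed to be jointly measurable, and $\kb$ to have a separable RKHS.

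\begin{thm}\label{thm:limit}
Let $T\le1$ and $\rho:=\E\Err(\fh(\cdot,T))$. Let $\rk$ be the infimum over $\lambda>0$ of the expected test error of KRR with kernel $\kb$.
\begin{itemize}
\item[(a)] For every schedule, even one that depends on the training data,
\[\rk\le4\rho+6\sqrt T.\]
\item[(b)] For every schedule with $J$ stages that is fixed in advance,
\[\rk\le16\big((J^2\rho)^{1/3}+JT\big).\]
\end{itemize}
\end{thm}

Part (b) is the lower bound $\rho\ge J^{-2}(\rk/16-JT)_+^3$. A schedule that is fixed in advance may still depend on $P$, $f$ and $n$. The proof balances two quantities.
\begin{itemize}
\item \textbf{Bias.} The mean output of the flow has squared norm at most $n$ in the RKHS of $\kb$. So KRR with $\lambda=1/M$ has squared bias $O(\rho+1/M)$, as long as $M\le1/T$.
\item \textbf{Variance.} Later stages cannot undo the variance created by an earlier one. This bounds the effective dimension of each stage in terms of $\rho$, and gives KRR a variance of $O(M^2J^2\rho)$. The variance is also $O(MT)$.
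\end{itemize}

\begin{remark}
If $P$ has no atoms, a final stage at bandwidth zero, run to convergence, interpolates the data and leaves the test error unchanged. Its duration need not be counted in $T$, so Theorem~\ref{thm:limit} covers such interpolating schedules.
\end{remark}

\subsection{Attaining the Limit by Decreasing the Bandwidth Once}
The square root and the cube root are both attained on the real line.

\begin{thm}\label{thm:line}
There is an absolute constant $m_0$ with the following property. For all integers $m_0\le m\le\sqrt n/4$, there are a finitely supported $P$ on $\R$, a target with $\|f\|_P\le1$, and a fixed two-stage Gaussian schedule with $\sigma_1>\sigma_2>0$, such that
\[
T\le\frac{4\log m}{m^2},\qquad \rho\le C\Big(\frac{\log^2m}{m^3}+\frac1n\Big),\qquad
\E\Big[\inf_{\hat g\in\Cl}\E\big[\Err(\hat g)\mid X\big]\Big]\ge\frac cm .
\]
\end{thm}

The constant kernel may thus be chosen with knowledge of $P$, $f$ and $X$. For $m\approx n^{1/3}$, one decrease of the bandwidth improves the error from at least $cn^{-1/3}$ to at most $Cn^{-1}\log^2n$. The term that is linear in $T$ is attained in high dimension.

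\begin{thm}\label{thm:high}
There is an absolute constant $C_0$ with the following property. For all large $n$ and $C_0n^{-1/3}\le T\le1$, there are a finitely supported $P$ on $\R^{n^4+3}$, a target with $|f|\le1$, and a fixed two-stage Gaussian schedule with $\sigma_1>\sigma_2>0$ and total time $T$, such that
\[
\rho\le\frac Cn,\qquad \mathbb P\Big(\inf_{\hat g\in\Cl}\Err(\hat g)\ge cT\Big)\ge0.9 .
\]
\end{thm}

Here the infimum is inside the probability. The bound therefore also applies when the kernel and its regularization are selected from the data, for instance by cross-validation or marginal likelihood.

The two examples share a mechanism. There are two congruent regions, each with heavily sampled points and with lightly sampled neighbors. A constant kernel either learns the neighbors from their own labels or extrapolates to them from the heavy points. In Theorem~\ref{thm:line} the first option causes too much variance elsewhere, and in Theorem~\ref{thm:high} the implicit ridge prevents it. The second option uses the same extrapolation ratio in both regions. A schedule can stop extrapolating halfway and finish fitting the heavy points at a tiny bandwidth. Its ratio then depends on the local density, and we choose the target to have exactly these ratios.

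\subsection{The Four Regimes}
Fix $J\ge2$. Consider all $d$, $P$ and $f$ for which some fixed schedule of at most $J$ decreasing positive Gaussian bandwidths has total time at most $T$ and expected error at most $\rho$. Let $W_n(\rho,T)$ be the supremum of $\inf_{\hat g\in\Cl}\E\Err(\hat g)$ over these problems.

\begin{cor}\label{cor:regimes}
Fix $a,b\in[0,1)$ and let $\chi:=\min\{a,\,b,\,\max(b/2,a/3)\}$. For all large $n$,
\[
c\,n^{-\chi}/\log n\;\le\;W_n(n^{-a},n^{-b})\;\le\;CJ\,n^{-\chi}.
\]
\end{cor}

\section{Connection to Benign Overfitting in Fixed Dimension}
The targets above are matched to the schedule, and Theorem~\ref{thm:high} needs a high dimension. With long training, neither is necessary.

\begin{thm}\label{thm:four}
For all large $n$, there are a distribution $P$ on $\R^4$, a $1$-Lipschitz target with $|f|\le1$, and a fixed Gaussian schedule $\sigma_1>\sigma_2>\sigma_3=0$ with the following properties. The first two stages take time polynomial in $n$, and the third runs to convergence. The output $\fh$ fits every label (the mean label where inputs coincide), and
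\[
\E\Err(\fh)\le\frac Cn,\qquad \E\inf_{\hat g\in\Cl}\Err(\hat g)\ge c .
\]
\end{thm}

In this example the target is affine on one long strip and on two short ones. The first stage performs linear regression on the long strip, and the second does so on each short strip. A constant kernel needs a large narrow component to learn the short strips. On the long strip that component acts as a large ridge, which only a much larger wide component can overcome. The wide component then fits the noise between two nearby observations and makes extreme predictions on a set of small probability. The schedule avoids this conflict because the long strip is already learned when the narrow kernel is switched on. Note that this lower bound uses that the predictions are not clipped.

\section{Conclusions}
For training times up to one and fixed schedules with a bounded number of stages, we found the exact worst-case exponents of the gain of KGD-D over constant Gaussian mixtures. The gain is at most a constant factor for very short training, and it reaches a factor of order $n$ at time one. With longer training, a factor of order $n$ occurs already in dimension four.

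These are worst-case results for gradient flow, on distributions that depend on $n$. They do not say how large the gain is on typical data. The $R^2$-based rule of \citet{allerbo2023changing} depends on the labels, so only part (a) of Theorem~\ref{thm:limit} applies to it. Whether part (b) extends to such rules, and what its best dependence on $J$ is, remain open.

\appendix
\section{Proofs}\label{sec:proofs}
We first record some facts used throughout. Equation~\ref{eq:flow} gives $\partial_t\|r\|^2=-2\|r\|_{K_t}^2$, and Cauchy--Schwarz gives $|\partial_t\fh(x,t)|\le\|r\|_{K_t}$. Hence every schedule satisfies
\begin{equation}\label{eq:energy}
\|r(t)\|\le\|y\|,\qquad\int_0^T\|r\|_{K_t}^2\,dt\le\tfrac12\|y\|^2,\qquad|\fh(x,T)|\le\sqrt T\,\|y\|.
\end{equation}

For an estimator in $\Cl$, we rescale $\mu$ so that $\lambda$, or the stopping time, equals one. Ridgeless estimators are uniform limits of these, so our lower bounds pass to them. The estimator is $\sum_i\alpha_ik_\mu(\cdot,x_i)$ with $\alpha=\varphi(K)y$. For KRR, $\varphi(s)=1/(1+s)$ and $\alpha=r$. For KGF, $\varphi(s)=(1-e^{-s})/s$ and $\partial_t\alpha=r$. In both cases,
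\begin{equation}\label{eq:const}
\frac1{1+s}\le\varphi(s)\le\min(1,1/s),\qquad
\|\alpha\|,\ \|\alpha\|_K,\ \|K\alpha\|,\ \|r\|\ \le\ \|y\|.
\end{equation}
The norm bounds hold at all times $t\le1$, and the final residual also satisfies $\|r\|_K\le\|y\|$. For KRR, ``at all times'' refers to the final estimator only.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:limit}}]
Let $g:=\E\fh(\cdot,T)$. By Jensen's inequality, $\|g-f\|_P^2\le\rho$. For finitely many points $z_l$ and weights $w_l$, Equation~\ref{eq:flow}, Cauchy--Schwarz and Equation~\ref{eq:energy} give
\[
\Big(\sum_lw_lg(z_l)\Big)^2\le\sum_{l,l'}w_lw_{l'}\kb(z_l,z_{l'})\cdot\E\int_0^T\|r\|_{K_t}^2dt\le n\sum_{l,l'}w_lw_{l'}\kb(z_l,z_{l'}).
\]
Thus $\|g\|_{\kb}^2\le n$. Write $\Lo_k$ for the integral operator of $k$ on $L^2(P)$, and let $a_l$ be the eigenvalues of $A:=n\Lo_{\kb}$. For $1\le M\le1/T$, Lemma~\ref{lem:krr} with the kernel $M\kb$ gives
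\begin{equation}\label{eq:master}
\rk\le4\rho+\frac4M+\frac1n\sum_l\min(2,M^2a_l^2).
\end{equation}
For (a), use $\min(2,s^2)\le2s$ and $\sum_la_l\le nT$, and take $M=T^{-1/2}$.

For (b), let $z:=(J^2\rho)^{1/3}+JT$. If $z>1/4$, then letting $\lambda\to\infty$ gives $\rk\le1\le4z$. Otherwise Lemma~\ref{lem:var} applies. With $h(s):=s/(1+s)$, we have $\min(2,M^2s^2)\le8M^2h(s)^2$. So Equation~\ref{eq:master} gives
\[
\rk\le4\rho+4/M+32M^2J^2\rho\le4/M+36M^2z^3 .
\]
The choice $M=1/(3z)$ lies in $[1,1/T]$ and gives $\rk\le16z$.
\end{proof}

\begin{lemma}\label{lem:krr}
Let $k(x,x)\le1$, and let $s_l$ be the eigenvalues of $n\Lo_k$. For every $g$ in the RKHS of $k$, the expected error of KRR with $\lambda=1$ is at most
\[
4\|f-g\|_P^2+\frac{4\|g\|_k^2}n+\frac1n\sum_l\min(2,s_l^2).
\]
\end{lemma}
\begin{proof}
Let $\Phi$ map a function in the RKHS to its values at $X$, and let $G:=(I+\Phi^*\Phi)^{-1}$. The estimator is $G\Phi^*y$. Its expected error is the sum of the error with noiseless labels and the variance.

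For noiseless labels, add an independent input $x_{n+1}$, and let $\tilde r$ be the residuals of the fit to all $n+1$ points. By the Sherman--Morrison formula, the original fit has residual $(1+v)\tilde r_{n+1}$ at $x_{n+1}$, where $v=\langle k(x_{n+1},\cdot),Gk(x_{n+1},\cdot)\rangle_k\in[0,1]$. By exchangeability, its expected error is at most $4\E\|\tilde r\|^2/(n+1)$. Comparing the ridge objective with its value at $g$ gives $\|\tilde r\|^2\le\sum_{i\le n+1}(f-g)(x_i)^2+\|g\|_k^2$. This yields the first two terms.

For the variance, let $\psi_l$ be an orthonormal eigenbasis of $\Lo_k$, and let $b_l:=\int\psi_l(x)k(x,\cdot)\,dP(x)$. Given $X$, the coefficient of the estimator on $\psi_l$ has variance $\langle b_l,G\Phi^*\Phi Gb_l\rangle_k$. This is at most $\|\Phi b_l\|^2$, whose mean is $s_l^2/n$. It is also at most
\[
\langle b_l,Gb_l\rangle_k=\min_{w\in\R^n}\big(\|w\|^2+\|b_l-\Phi^*w\|_k^2\big).
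\]
For $w_i=\psi_l(x_i)/n$, each of the two terms has mean at most $1/n$. Summing over $l$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:stab}
For a fixed schedule, let $\fh^{-1}$ be the flow trained without the first observation, and let $\Delta:=\fh-\fh^{-1}$. Then $\Delta(x,t)^2\le T\int_0^Tr_1(u)^2du$ for all $x$ and all $t\le T$.
\end{lemma}
\begin{proof}
We have $\partial_t\Delta=\sum_ik_t(\cdot,x_i)w_i$, where $w_1=r_1$ and $w_i=-\Delta(x_i,t)$ for $i>1$. Thus $|\partial_t\Delta(x,t)|\le\|w\|_{K_t}$ for every $x$, and
\[
\|w\|_{K_t}^2=\sum_iw_i\,\partial_t\Delta(x_i,t)=r_1\,\partial_t\Delta(x_1,t)-\tfrac12\partial_t\sum_{i>1}\Delta(x_i,t)^2 .
\]
Integrating, $Q:=\int_0^T\|w\|_{K_t}^2dt$ satisfies $Q\le(Q\int_0^Tr_1^2)^{1/2}$. Hence $\Delta(x,t)^2\le TQ\le T\int_0^Tr_1^2$.
\end{proof}

\begin{lemma}\label{lem:var}
Consider a fixed schedule with $J$ stages and $JT\le1/4$. With $A=n\Lo_{\kb}$ and $h(s)=s/(1+s)$, the Hilbert--Schmidt norm satisfies $\|h(A)\|_\HS^2\le4J^2n\rho$.
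\end{lemma}
\begin{proof}
Let $A_j:=n\tau_j\Lo_{k_j}$ and $U:=e^{-A_J}\cdots e^{-A_1}$. The $A_j$ are trace class, so $\|I-U\|_\HS<\infty$.

\emph{Step 1: each stage is visible in $U$.} Write $U=Ve^{-A_j}W$, where $V$ and $W$ are invertible contractions. Let $s_l$ be the $l$th largest eigenvalue of $A_j$. The preimage under $W$ of the span of the first $l$ eigenfunctions has dimension $l$. On it, $\|U\psi\|_P\le e^{-s_l}\|\psi\|_P$. So the $l$th singular value of $I-U$ is at least $1-e^{-s_l}$, and
\begin{equation}\label{eq:stage}
\|h(A_j)\|_\HS\le\|I-e^{-A_j}\|_\HS\le\|I-U\|_\HS .
\end{equation}

\emph{Step 2: the mean smoother is small.} Let $\fh_\psi$ be the flow trained on the labels $\psi(x_i)$, and let $S_t\psi:=\E\fh_\psi(\cdot,t)$. Write $\fh(x,T)=\sum_iw_i(x)y_i$, where the weights depend on $X$. The variance part of $\rho$ is $n\E\|w_1\|_P^2$. The operator $S_T$ has integral kernel $n\E[w_1(x)\mid x_1=x']$. By Jensen's inequality, $\|S_T\|_\HS^2\le n\rho$.

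\emph{Step 3: the mean smoother is close to $I-U$.} Taking expectations in Equation~\ref{eq:flow} gives
\[
\partial_tS_t=n\Lo_{k_t}(I-S_t-D_t),\qquad (D_t\psi)(x):=\E[\fh_\psi(x_1,t)\mid x_1=x]-\E\fh_\psi(x,t).
\]
Since $\fh_\psi^{-1}$ is independent of $x_1$, we may replace $\fh_\psi$ by $\fh_\psi-\fh_\psi^{-1}$ in the definition of $D_t$. Exchangeability and Equation~\ref{eq:energy} give $\E r_1(t)^2\le\|\psi\|_P^2$. By Lemma~\ref{lem:stab}, $D_t$ therefore has operator norm at most $2T$. If stage $j$ starts at time $t_j$, solving the differential equation gives
\[
I-S_T=U+\sum_{j=1}^Je^{-A_J}\cdots e^{-A_{j+1}}B_j,\qquad B_j:=\int_0^1e^{-(1-u)A_j}A_jD_{t_j+u\tau_j}\,du .
\]
For a unit eigenfunction $\psi$ of $A_j$ with eigenvalue $s$, we have $\|B_j^*\psi\|_P\le2T(1-e^{-s})$. By Equation~\ref{eq:stage}, $\|B_j\|_\HS\le2T\|I-U\|_\HS$. Hence $\|I-U\|_\HS\le\sqrt{n\rho}+2JT\|I-U\|_\HS$, and so $\|I-U\|_\HS\le2\sqrt{n\rho}$.

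\emph{Step 4: summing the stages.} This step is a special case of the subadditivity inequality of \citet{ando1999norm}. We have $h(A)=\sum_j(I+A)^{-1/2}A_j(I+A)^{-1/2}$. The $j$th term has the same nonzero eigenvalues as $A_j^{1/2}(I+A)^{-1}A_j^{1/2}\preceq h(A_j)$. Thus $\|h(A)\|_\HS\le\sum_j\|h(A_j)\|_\HS\le2J\sqrt{n\rho}$.
\end{proof}

In the next two proofs, the \emph{count} of an atom is its number of observations. The \emph{contrast} of two numbers $z_+,z_-$ is $(z_+-z_-)/2$. On a finite support, the expected error of a schedule is continuous in the kernel values, so it is enough to bound it for limiting values.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:line}}]
\emph{Construction.} Let $N:=\lfloor n/(4m)\rfloor$, $\Lambda:=\sqrt n/(4m)\ge1$ and $b_j:=1-e^{-j}$. Let $\epsilon>0$ be small enough, depending on $n$. For $j=1,2$, region $j$ has
\begin{itemize}
\item two \emph{light} atoms $-j\pm\epsilon$, of mass $m/n$ each, where $f=\pm b_j\Lambda$;
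\item two \emph{heavy} atoms $-j\pm(\epsilon+\epsilon^3)$, of mass $jm^2/n$ each, where $f=\pm\Lambda$.
\end{itemize}
The \emph{background} atoms $1,\dots,2N$ have mass $m/n$ each, and the remaining mass is at $0$. At these points $f=0$. The two regions have total mass at most $7m^2/n\le7/16$, so $P$ is well defined and $\|f\|_P\le1$. The schedule is $\sigma_1=\epsilon^2$ for time $\tau_1=m^{-2}$, followed by $\sigma_2=\epsilon^4$ for time $\tau_2=3m^{-2}\log m$.

\emph{The error of the schedule.} As $\epsilon\to0$, the first kernel identifies each light atom with the adjacent heavy atom and separates all other atoms. The second kernel separates all atoms.

In this limit, an atom outside the regions with count $\nu>0$ receives $1-e^{-T\nu}$ times its mean label. The background therefore contributes at most $T^2m$ to $\rho$. For an atom of any mass $\omega$, we have $\omega\,\E[1\{\nu>0\}/\nu]\le2/n$. This bounds the contribution of the atom at $0$.

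Consider an adjacent pair in region $j$, with heavy count $\nu_h$, light count $\nu_l$, and $\nu=\nu_h+\nu_l$. After the first stage both atoms have the value $F$, which is $1-e^{-\tau_1\nu}$ times their pooled mean label. Given $X$, the variance of $F$ is at most $\tau_1$. Its conditional mean lies in $[0,\Lambda]$ and is within $\Lambda(|\tau_1\nu-j|+\tau_1\nu_l)$ of $b_j\Lambda$. Hence $\E(F-b_j\Lambda)^2\le C\Lambda^2/m^2$.

After the second stage, an atom of the pair with count $\nu'$ and mean noise $\bar\varepsilon$ has error $e^{-\tau_2\nu'}(F-f)+(1-e^{-\tau_2\nu'})\bar\varepsilon$. The light atom thus contributes at most $C(m/n)(\Lambda^2/m^2+\tau_2^2m)$. For the heavy atom, the binomial generating function gives $\E e^{-2\tau_2\nu_h}\le e^{-\tau_2m^2}=m^{-3}$. So it contributes at most $C(m^2/n)\Lambda^2m^{-3}+C/n$. Summing these terms gives the bound on $\rho$.

\emph{Constant kernels with large variance.} Call a background atom \emph{good} if its count is in $[m/2,2m]$. For large $m_0$, Chebyshev's and Markov's inequalities show that the following hold together with probability at least $1/2$:
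\begin{itemize}
\item all heavy counts are in $[m^2/2,3m^2]$;
\item all light counts are within $10\sqrt m$ of $m$;
\item at most $N/2$ background atoms are not good.
\end{itemize}
Fix such an $X$ and any $\hat g\in\Cl$. It suffices to show that $\E[\Err(\hat g)\mid X]\ge c/m$. Let $\eta:=10^{-5}$.

Suppose first that $K$ has $N$ eigenvalues of size at least $\eta$, and let $Q$ project onto the span of $N$ corresponding eigenvectors. By Equation~\ref{eq:const}, the fitted values have covariance at least $(\eta/2)^2Q$. These eigenvectors are constant on each atom, so the diagonal entries of $Q$ sum to at most one over any atom. Over the good atoms they therefore sum to at least $N-N/2-9\ge N/4$. The mass of a good atom is at least its count divided by $2n$. So the conditional error is at least $\eta^2N/(32n)\ge c/m$.

\emph{The remaining kernels.} From now on, $K$ has fewer than $N$ such eigenvalues, and $C_n$ denotes constants that depend only on $n$. Choose $N$ good atoms $z_1,\dots,z_N$, and let $\Gamma_\beta:=(e^{-\beta(z_l-z_{l'})^2})_{l,l'}$. In the span of the indicator vectors of these atoms, some vector has Rayleigh quotient below $\eta$ for $K$. Since the counts are at least $m/2$, it follows that
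\[
\int\lambda_{\min}(\Gamma_\beta)\,\mu(d\beta)\le2\eta/m .
\]
For $\beta\ge2$, diagonal dominance gives $\lambda_{\min}(\Gamma_\beta)\ge1/2$. For $\beta<2$, keep the first $N$ terms of
\[
w^\top\Gamma_\beta w=\sum_{q\ge0}\frac{(2\beta)^q}{q!}\Big(\sum_lw_le^{-\beta z_l^2}z_l^q\Big)^2 .
\]
The Vandermonde matrix of the $z_l$ is invertible, so $\lambda_{\min}(\Gamma_\beta)\ge\beta^{N-1}/C_n$. Therefore
\begin{equation}\label{eq:mu}
\mu([2,\infty])\le4\eta/m,\qquad\int_{\beta<2}\beta^N\mu(d\beta)\le C_n .
\end{equation}

We now show that the bias is large. By linearity, we may train on the labels $y_i=f(x_i)/\Lambda$, for which $\|y\|\le4m$. Split $k_\mu=k^0+k^1$ and $\hat g=g^0+g^1$ according to $\beta<2$ and $\beta\ge2$. The following bounds hold at all times.

By Equations~\ref{eq:const} and~\ref{eq:mu}, $|g^1|\le C_n$, and so $|g^0(z_l)|\le C_n$ for all $l$. The reproducing property bounds the $N$th derivative:
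\[
|(g^0)^{(N)}(x)|^2\le\|\alpha\|_K^2\,\frac{(2N)!}{N!}\int_{\beta<2}\beta^N\mu(d\beta)\le C_n .
\]
Subtract from $g^0$ its interpolating polynomial at the $z_l$, whose coefficients are at most $C_n$. By Rolle's theorem, each derivative of order below $N$ of the difference has a zero in $[1,2N]$. Repeated integration gives $|(g^0)'|\le C_n$ on $[-3,2N]$. On region $j$, the terms of $g^1$ that come from observations outside that region also have derivative at most $C_n$, because those observations are at distance at least $1/2$.

In region $j$, let $U$ and $V$ be the contrasts of $\hat g$ across the heavy and the light atoms. Let $p$ and $q$ be the corresponding contrasts of the coefficients $\alpha_i$, summed over each atom. Up to errors of at most $C_n\epsilon$,
\[
U=G_{11}p+G_{12}q,\qquad V=G_{12}p+G_{22}q .
\]
With $k^1$ written as a function of distance, the coefficients are
\[
G_{11}=k^1(0)-k^1(2\epsilon+2\epsilon^3),\quad G_{12}=k^1(\epsilon^3)-k^1(2\epsilon+\epsilon^3),\quad G_{22}=k^1(0)-k^1(2\epsilon).
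\]
They lie in $[0,4\eta/m]$, and $G_{12}\le G_{11}$. Set $\kappa:=G_{12}/G_{11}\in[0,1]$, with $0/0:=0$. This number is the same for both regions, and
\begin{equation}\label{eq:ratio}
|V-\kappa U|\le(4\eta/m)|q|+C_n\epsilon .
\end{equation}

Let $\nu_\pm$ and $r_\pm$ be the counts and residuals at the light atoms. Equation~\ref{eq:const} gives $|U|\le6$ and $|r_\pm|\le6\sqrt m$. Hence
\[
\tfrac12|\nu_+r_+-\nu_-r_-|\le m|b_j-V|+60m .
\]
The left side is $|\partial_tq|$ for KGF and $|q|$ for KRR. So $Z:=\sup_t|V-\kappa U|$ satisfies $|q|\le m(67+Z)$. Equation~\ref{eq:ratio} now gives $Z\le4\eta(67+Z)+C_n\epsilon$, and thus $Z\le0.01$ for small $\epsilon$.

Suppose that the final $\hat g$ were within $0.05$ of $f/\Lambda$ at all eight atoms of the two regions. Then $|b_j-\kappa|\le0.11$ for $j=1,2$, which contradicts $b_2-b_1>0.23$. So, for the original labels, the squared bias is at least $(m/n)(0.05\Lambda)^2=c/m$.
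\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:high}}]
\emph{Construction.} Let $\eta$ be a small absolute constant; no constant $C$ below depends on it. Set $\tau:=T/2$, $\theta:=\eta\tau$, $m:=n\theta$ and $C_0:=2/\eta$, so that $\theta\ge n^{-1/3}$. Define $\pi_0\ge1/8$ by $6\pi_0+4\theta=1$. Define $\omega$ and $\epsilon$ by
\[
2\pi_0n\tau\omega=1,\qquad 1-2\omega=2^{-4\epsilon^2}.
\]
For large $n$, these satisfy $\epsilon^2\le\omega\le4\eta/m$.

Let $u,v_1,v_2,e_1,\dots,e_{n^4}$ be an orthonormal basis, and let $L$ be large. For $j=1,2$ and $s=\pm1$, region $j$ has
\begin{itemize}
\item a \emph{heavy} atom $z_{j,s}:=jLu+s\epsilon v_j$, of mass $j\pi_0$, where $f=s$;
\item a group of \emph{light} atoms $z_{j,s}+e_l$, $l\le n^4$, of mass $\theta/n^4$ each, where $f=sb_j$.
\end{itemize}
To define $b_j$, let $b\in[0,1]$ and solve, from $B(0)=Z(0)=0$,
\[
\tau\,\partial_tB=j(1-B)+\frac{\theta}{2\pi_0}R,\qquad\partial_tZ=\tfrac34R,\qquad R:=b-\tfrac12B-Z .
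\]
In the time variable $t/\tau\in[0,1]$, this linear system has bounded coefficients. So $B$, $R$ and their total variations on $[0,\tau]$ are at most $C$, and $|B(\tau)-(1-e^{-j})|\le C\theta$. For small $\eta$, the continuous map $b\mapsto B(\tau)/2$ therefore has a fixed point $b_j\in[0,1]$, and $b_2-b_1\ge0.11$.

The schedule uses the kernel $2^{-\|x-x'\|^2}$ for time $\tau$, and then a very small bandwidth $\sigma_2$ for time $\tau$. Call a light atom \emph{fresh} if its index $l$ does not occur in the sample.

\emph{The error of the schedule.} Let $L\to\infty$ and $\sigma_2\to0$, so that the regions decouple. Except with probability $O(n^{-2})$, no index is repeated among the sample and the test point, and all heavy counts are at least $n/16$. By Equation~\ref{eq:energy}, the exceptional event contributes $O(1/n)$ to $\rho$.

Within region $j$, let $s_i$ be the sign of observation $i$. Let $w_i=1$ for heavy and $w_i=1/2$ for light observations, and let $\tilde w_i:=s_iw_i$. The first kernel matrix is
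\[
K=(1-\omega)ww^\top+\omega\tilde w\tilde w^\top+\tfrac34I_{\rm light},
\]
where $I_{\rm light}$ projects onto the light observations. Let the vector $g(t)$ have entries $s_iB$ at heavy observations and $s_i(B/2+Z)$ at light ones. With $\nu_\pm$ the heavy counts and $\nu'_\pm$ the total counts of the light groups, direct substitution gives
\[
K(f(X)-g)-\partial_tg=(1-\omega)\xi_0w+\omega\xi_1\tilde w,
\]
where
\begin{align*}
\xi_0&=(\nu_+-\nu_-)(1-B)+\tfrac12(\nu'_+-\nu'_-)R,\\
\xi_1&=(\nu_++\nu_--2j\pi_0n)(1-B)+\tfrac12(\nu'_++\nu'_--2m)R.
\end{align*}
The right side equals $K\zeta$, where $\zeta$ has entries $(\xi_0+s\xi_1)/(2\nu_s)$ at the heavy atom of sign $s$ and vanishes elsewhere.

Let $\Delta$ be the vector of noiseless fitted values minus $g$. Then $\partial_t\Delta=K(\zeta-\Delta)$ and $\Delta(0)=0$, so
\[
\Delta(\tau)=(I-e^{-\tau K})\zeta(0)+\int_0^\tau(I-e^{-(\tau-t)K})\,\partial_t\zeta\,dt .
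\]
Hence $\|\Delta(\tau)\|\le CD/\sqrt n$, where $D$ is the largest deviation of the four counts from their means. Note that $\E D^2\le Cn$. The prediction at a heavy atom is the average of at least $n/16$ equal fitted values. Its noiseless part is thus within $CD/n$ of $sB(\tau)=2sb_j$. Since $I-e^{-\tau K}$ is a contraction, the noise adds variance at most $16/n$.

At the end of the first stage, the prediction at a fresh atom is exactly half of that at its heavy atom, and the second stage does not change it. Its mean squared error is therefore $O(1/n)$. At a heavy atom, the second stage multiplies the error by $e^{-\tau\nu_s}\le e^{-n^{2/3}/16}$ and adds noise of variance at most $16/n$. So $\rho\le C/n$.

\emph{Constant kernels.} For large $n$, the following hold together with probability at least $0.9$:
\begin{itemize}
\item no index is repeated in the sample, all heavy counts are at least $n/16$, and $\|y\|^2\le4n$;
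\item each light group has a count within $20\sqrt m$ of $m$, and a mean label in $[-2,2]$.
\end{itemize}
On this event, suppose that some $\hat g\in\Cl$ has $\Err(\hat g)\le10^{-5}\theta$. The prediction is the same at all fresh atoms of a group. So the final $\hat g$ is within $0.01$ of $f$ at all heavy and fresh atoms.

In region $j$, let $F_\pm$ be the predictions at the fresh atoms and $V$ their contrast. Let $U$ be the contrast across the heavy atoms. Let $p$ and $q$ be the contrasts of the summed coefficients of the heavy atoms and of the light groups. The other region cancels by symmetry, and
\[
U=G_0p+G_1q,\qquad V=G_1p+G_2q,\qquad G_l:=\int e^{-l\beta}(1-e^{-4\beta\epsilon^2})\,\mu(d\beta).
\]
Let $\kappa:=G_1/G_0\in[0,1]$, with $0/0:=0$, and let $\gamma:=\int(1-e^{-2\beta})\mu(d\beta)$. By Cauchy--Schwarz and $2\beta e^{-2\beta}\le1-e^{-2\beta}$,
\[
0\le G_2-\kappa G_1\le G_2\le2\epsilon^2\gamma\le8\eta\gamma/m .
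\]
Let $Y_\pm$ be the mean of $\gamma\alpha_i$ over each light group, and let $Y$ be their contrast. Since $\gamma q=(\nu'_+Y_+-\nu'_-Y_-)/2$, we obtain, at all times,
\begin{equation}\label{eq:ratio2}
|V-\kappa U|\le8\eta\Big(|Y|+\frac{20}{\sqrt m}\max_\pm|Y_\pm|\Big).
\end{equation}

At a light observation, $\hat g(x_i)=F_{s_i}+\gamma\alpha_i$. The group means of residuals and labels thus satisfy $\bar r_\pm=\bar y_\pm-F_\pm-Y_\pm$. Moreover, $K\succeq\gamma I_{\rm light}$. Indeed, the difference is a mixture of Gaussian kernel matrices of the underlying points $z_{j,s}$, with the light rows and columns multiplied by $e^{-\beta}$. We distinguish two cases.

If $\gamma\ge1/\theta$, the final residual satisfies $\|I_{\rm light}r\|^2\le\|r\|_K^2/\gamma\le4m$. Then $|\bar r_\pm|\le C$, and so $|Y_\pm|\le C$. Equation~\ref{eq:ratio2} gives $|V-\kappa U|\le C\eta$ at the final time.

If $\gamma<1/\theta$, we use that $\gamma\|I_{\rm light}\alpha\|^2\le4n$ at all times. This gives $|Y_\pm|\le C\sqrt{\gamma/\theta}\le C/\theta\le C\sqrt m$, because $\theta^3\ge1/n$. Let $\bar y$ be the contrast of $\bar y_\pm$. The quantity $\gamma(\bar y-V-Y)$ equals $\partial_tY$ for KGF and $Y$ for KRR. In both cases, $\sup_t|Y|\le2+\sup_t|V|$. Since $|U|\le8$ by Equation~\ref{eq:const}, Equation~\ref{eq:ratio2} gives
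\[
\sup_t|V-\kappa U|\le C\eta\big(1+\sup_t|V-\kappa U|\big).
\]

For small $\eta$, both cases yield $|V-\kappa U|\le0.01$ at the final time. Then $|b_j-\kappa|\le0.03$ for $j=1,2$, which contradicts $b_2-b_1\ge0.11$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:regimes}}]
The integrated kernel of a Gaussian schedule is a Gaussian mixture. Theorem~\ref{thm:limit} therefore gives the upper bound, with exponent $\max\{\min(a,b/2),\min(a/3,b)\}=\chi$.

For the lower bound, let $\chi_0:=\max(b/2,a/3)<1/2$. Theorem~\ref{thm:line} with $m=\lceil n^{\chi_0}\log n\rceil$ gives $W_n\ge cn^{-\chi_0}/\log n$. If $b<1/3$, Theorem~\ref{thm:high} gives $W_n\ge cn^{-b}$. If $b\ge1/3$, then $b\ge\chi_0$, and this bound is not needed.

It remains to show that $W_n(\rho,T)\ge\rho/2$. Let $P$ be uniform on $4n$ orthonormal vectors, with $f=\sqrt\rho$ on half of them and $f=-\sqrt\rho$ on the rest. The schedule of length zero has error $\rho$. An estimator in $\Cl$ predicts the same value at all unobserved atoms, and at least $n$ atoms of each sign are unobserved. Its error is thus at least $\rho/2$.
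\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:four}}]
We use the following description of the RKHS of $e^{-\beta\|x-x'\|^2}$ \citep{steinwart2006explicit}. For any center $x_0$, the functions
\begin{equation}\label{eq:basis}
e^{-\beta\|x-x_0\|^2}(x-x_0)^q,\quad q\text{ a multi-index},
\end{equation}
are orthogonal, with squared norms $q!/(2\beta)^{|q|}$.

\emph{Construction.} Let $L:=n^{100}$ and $\delta:=L^{-1/4}$, and write $x=(u,v_1,v_2,v_3)$. Coordinates that are not specified are zero. The three strips are
\begin{align*}
S_1&:\ u\in L^{36}+[0,L^{17}],\ v_1=\pm1,&f&=v_1,\\
S_2&:\ u\in[0,L^2],\ v_2=\pm1,&f&=v_2,\\
S_3&:\ u\in L^6+[0,L^2],\ v_2=\pm1,&f&=-v_2.
\end{align*}
At $u=-L^{36}$ there are two \emph{inner} atoms $v_3=\pm\delta$, of mass $1/n$ each, and two \emph{outer} atoms $v_3=\pm1$, of mass $n^{-4}$ each. At these atoms $f=0$. The remaining mass is divided equally among the strips and is uniform on each. The target is $1$-Lipschitz on the support, so it has a $1$-Lipschitz extension bounded by one.

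The first two stages have $\beta_1=L^{-70}$ and $\beta_2=L^{-10}$. Their durations are $\tau_j=\nu_j/(2\beta_j)$, with $\nu_1=1$ and $\nu_2=n$. The third stage sets the prediction at each observed input to its mean label and changes nothing else.

\emph{The error of the schedule.} Call a quantity \emph{negligible} if it is $O(n^{-50})$. With probability $1-O(e^{-cn})$, we have $\|y\|,\|\varepsilon\|\le C\sqrt n$, and
\begin{equation}\label{eq:gram}
\int_S\ell^2\,dP\le\frac Cn\sum_{x_i\in S}\ell(x_i)^2\qquad\text{for every strip $S$ and every affine }\ell .
\end{equation}
The latter follows from Hoeffding's inequality, since the affine functions on a strip have a bounded orthonormal basis of size three. All predictions are at most $n^C\|y\|$, so the complementary event can be ignored.

A stage with parameters $\beta,\tau,\nu$ adds a function $g$ of RKHS norm at most $\sqrt\tau\|y\|$. By the reproducing property, its first and second directional derivatives are at most $\sqrt\nu\|y\|$ and $\sqrt{6\nu\beta}\|y\|$ in absolute value.

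Consider the first stage on $S=S_1$, or the second stage on $S=S_2$ or $S_3$. In each case $\sqrt\beta\,\mathrm{diam}(S)^2\le C/L$, so $g$ is affine on $S$ up to a negligible error. Kernel values between $S$ and the rest of the support are at most $e^{-L^2/4}$. For positive semi-definite matrices, $\|e^{-tK}-e^{-tK'}\|\le t\|K-K'\|$. So, at negligible cost, we may run the stage on the observations in $S$ alone.

Fix an observed input $x_0\in S$. Up to a negligible error, the residual entering the stage is $\ell(x_i)+\varepsilon_i$, where $\ell$ is affine, $\ell(x_0)^2\le Cn$ and $\|\nabla\ell\|^2\le C\nu$. In the first stage, $\ell=f$. In the second, $\ell$ is $f$ minus the first-order Taylor polynomial at $x_0$ of the output of the first stage. We bound the signal and the noise separately.
\begin{itemize}
\item The function $h:=\ell\cdot e^{-\beta\|x-x_0\|^2}$ is negligibly close to $\ell$ on $S$. By Equation~\ref{eq:basis}, its squared RKHS norm is $\ell(x_0)^2+\|\nabla\ell\|^2/(2\beta)\le C\tau$. Since $se^{-2\tau s}\le1/\tau$, we get $\|e^{-\tau K}h(X)\|\le C$.
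\item Let $\Pi$ project onto the values of affine functions at the observations in $S$. The vector $z:=(I-e^{-\tau K})\varepsilon$ is negligibly close to the range of $\Pi$, by the bound on second derivatives. Since $\|z\|^2\le z^\top\varepsilon$, we get $\|z\|\le\|\Pi\varepsilon\|+1$.
\end{itemize}
Thus $\sum_{x_i\in S}(g-\ell)(x_i)^2\le C(1+\|\Pi\varepsilon\|^2)$, and $\E\|\Pi\varepsilon\|^2\le3$. By Equation~\ref{eq:gram}, the expected error on $S$ after the stage is $O(1/n)$.

On $S_1$, the second stage adds a negligible amount except within distance $L^6$ of the sample. That set has mass at most $2nL^{-11}$, and the addition there is at most $CnL^5$. Its effect on the error is negligible.

The four atoms also decouple from the strips. Let $y_0$ be the vector of their labels, so that $\E\|y_0\|^2\le3$. Up to negligible errors, the first two stages produce a function that is at most $2\|y_0\|$ at the observed atoms and is $2\sqrt n\|y_0\|$-Lipschitz. It is zero if no atom is observed. The final predictions at all four atoms are therefore at most $C\sqrt n\|y_0\|$. At the inner atoms they are at most $C\|y_0\|$, unless an outer atom is observed, which has probability at most $2n^{-3}$. The atoms thus contribute $O(1/n)$.

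\emph{Constant kernels.} With probability tending to $e^{-2}$, all of the following hold:
\begin{itemize}
\item each inner atom is observed exactly once, with labels $|y_+-y_-|\ge1/n$;
\item no outer atom is observed, and $\|y\|^2\le4n$;
\item the $u$-coordinates of any other pair of observations differ by at least $L^{3/2}$, and by at least $L^{16}$ if one of them is in $S_1$.
\end{itemize}
On this event, suppose that some $\hat g\in\Cl$ has $\Err(\hat g)\le c$, with $c$ small. Define
\[
\Sigma:=\int_{\beta\le L^{-2}}\beta\,\mu(d\beta),\qquad\mu_1:=\mu((L^{-13},L^{-2}]),\qquad\mu_2:=\mu((L^{-2},\infty]).
\]
The difference of the coordinate vectors of the two inner observations is an eigenvector of $K$, with eigenvalue $\gamma:=\int(1-e^{-4\beta\delta^2})\mu(d\beta)$. Splitting $y$ along this vector and its orthogonal complement splits $\hat g$ into a part that is odd in $v_3$ and a part that is even. The odd part vanishes on the strips.

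Let $\alpha$ be the coefficients of the even part, and let $H:=\|\alpha\|_K$. For $\beta>L^{-2}$, all off-diagonal kernel values except that of the inner pair are at most $e^{-L}$. So $K\succeq\frac12\mu_2I$ on the orthogonal complement, and Equation~\ref{eq:const} gives
\begin{equation}\label{eq:H}
\|\alpha\|\le\frac{C\sqrt n}{1+\mu_2},\qquad H^2\le\frac{Cn}{1+\mu_2}.
\end{equation}
At distance $L^{3/2}$ or more from the sample, the terms with $\beta>L^{-2}$ thus contribute negligibly to the even part. Let $g$ be the contribution of $\beta\le L^{-2}$, and let $D_l(u)$ be the difference of $g$ between $v_l=1$ and $v_l=-1$. Since $\Err(\hat g)\le c$, there are $u$-coordinates $a_1,a_2,a_3$ of the three strips with
\[
D_1(a_1)\ge1,\qquad D_2(a_2)-D_2(a_3)\ge1 .
\]

Only observations in $S_1$ contribute to $D_1$, so the first inequality gives $1\le4\Sigma\sum_{x_i\in S_1}|\alpha_i|$. For $x_i\in S_1$ and $\beta\in(L^{-13},L^{-2}]$, consider
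\[
e^{-\beta\|x-x_i\|^2}\prod_{l\ne i}\Big(1+\frac{u-u_i}{u_i-u_l}\Big).
\]
This function is one at $x_i$ and zero at the other observations. By Equation~\ref{eq:basis}, its squared RKHS norm is at most $\exp(n^2L^{-32}/(2\beta))\le2$. By Cauchy--Schwarz, $\alpha_i^2\le2\alpha^\top K_\beta\alpha$, where $K_\beta$ is the Gaussian kernel matrix. Integrating over $\beta$ gives $\mu_1\alpha_i^2\le2H^2$. Therefore $\mu_1\le32n^2\Sigma^2H^2$.

The second inequality and Cauchy--Schwarz now give
\begin{align*}
1&\le4H^2\int_{\beta\le L^{-2}}(1-e^{-4\beta})(1-e^{-\beta(a_2-a_3)^2})\,\mu(d\beta)\\
&\le H^2\Big(\frac{16\mu_1}{L^2}+\frac{64\Sigma}L\Big)\le512n^2\Big(\frac{\Sigma H^2}L\Big)^2+\frac{64\,\Sigma H^2}L .
\end{align*}
Hence $\Sigma H^2\ge L/(Cn)$. By Equation~\ref{eq:H}, $\delta^2\Sigma\ge1+\mu_2$ for large $n$. It follows that
\[
1\le2\delta^2\Sigma\le\gamma\le4\delta^2\Sigma+\mu_2\le5\delta^2\Sigma .
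\]
At the outer atoms, the odd part of $\hat g$ therefore has absolute value
\[
\varphi(\gamma)\,\frac{|y_+-y_-|}2\int\big(e^{-\beta(1-\delta)^2}-e^{-\beta(1+\delta)^2}\big)\mu(d\beta)\ \ge\ \frac1{2\gamma}\cdot\frac1{2n}\cdot2\delta\Sigma\ \ge\ \frac1{10n\delta}.
\]
So $\Err(\hat g)\ge n^{-4}(10n\delta)^{-2}\ge1$, a contradiction. Thus $\inf_{\hat g\in\Cl}\Err(\hat g)\ge c$ with probability at least $1/10$ for large $n$.
\end{proof}

\end{document}
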